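# The Sharp Sample Size for Exact Fusion of Categorical Levels under Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to learn which levels of the categorical predictors in a linear model share a coefficient. We assume Gaussian noise, a common and growing number of levels, and clusters that each contain at least a fixed fraction of the levels and have unknown, separated values. The design is an arbitrary array whose entries are redrawn uniformly with a fixed probability. Let $K^*$ be the number of free coefficient values, $H$ the entropy of the clustering pattern, and $S\to\infty$ the signal-to-noise ratio. Under growth conditions on the separation and the number of predictors, there is a sharp transition at $K^*+2H/\log S$ observations. Below it, no estimator asymptotically improves on the zero estimator in worst-case relative error. Above it, the global solution of the exact fusion criterion returns almost pure clusters, and it recovers the pattern exactly once each level is observed often enough. For uniform designs we also locate this second threshold, which gives the minimax sample size with its constant. That size can be a vanishing fraction of the number of nonzero coefficients. Unweighted all-pairs fusion, and a class of convex penalties containing it, cannot achieve this on any design.

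## 1 Introduction

A regression on postcodes, diagnoses or product types can have a very large number of dummy variables. Many levels of such a predictor often act alike, so it is natural to fuse them. With $q$ predictors of $L$ levels each, the model is
$$
y_i=\alpha^*+\sum_{j=1}^q\theta^*_{j,C_{ij}}+\xi_i,\qquad C_{ij}\in[L],\quad i\in[n],\tag{1}
$$
where each vector $(\theta^*_{j,l})_{l\in[L]}$ takes only a few distinct values.

Behdin, Benbaki, Radchenko and Mazumder (2026) fit (1) by penalising both the number of distinct coefficients and the number of nonzero ones. They solve the resulting problem by mixed integer programming (MIP). Fusion is meant to reduce the dimension of the model. Their guarantees, however, are governed by the number $s^*$ of nonzero coefficients, and their prediction bounds exceed the noise variance when $n<s^*$. This leaves a basic question open. Can fusion make a model learnable from far fewer than $s^*$ observations, and if so, from how few?

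We answer this question for random designs. As an example, let the predictors be independent and uniform. Suppose that each has $K\ge2$ clusters of sizes proportional to $L$, with values separated by a fixed multiple of the noise level. Let $q,L\to\infty$ with $\log L=o(q/\log q)$. Then $s^*\asymp qL$, but the minimax sample size for recovering every cluster is
$$
(1+o(1))\Big[(K-1)q+\frac{2qL\log K}{\log q}\Big]=o(s^*).\tag{2}
$$
Exact fusion attains (2) with no sparsity penalty. When $L=o(\log q)$, it needs asymptotically no more observations than there are parameters in the correctly fused model.

### 1.1 Related Work

**Fusion of levels.** Bondell and Reich (2009) penalise all pairwise differences of coefficients. Stokell, Shah and Tibshirani (2021) use a concave penalty on ordered differences. They obtain the optimal order of separation for one predictor and, for several predictors, show that the oracle fit is a blockwise optimum. Behdin et al. (2026) prove cluster recovery for a global solution. Ke, Fan and Wu (2015) and Wang et al. (2024) cluster the coefficients of continuous predictors.

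**Sharp thresholds.** Thresholds of the form "twice the entropy over a logarithm" go back to coin weighing (Erdős and Rényi, 1963). They are known for noiseless pooled data (El Alaoui et al., 2019; Scarlett and Cevher, 2017) and, up to constants, for noisy quantitative group testing (Li et al., 2026). Gamarnik and Zadik (2017) and Reeves, Xu and Zadik (2019) find all-or-nothing behaviour for sparse binary vectors under Gaussian designs. In all of these problems the coefficient values are known. With unknown real values, a dimension term appears in Wu and Verdú (2010). Reeves and Gastpar (2012) give an upper bound of the shape (2) for approximate support recovery with Gaussian matrices.

### 1.2 Summary of the Approach and Contributions

**Statistical theory.** Under Assumptions 1–3 below, Theorems 1 and 2 locate the transition at $K^*+2H/\log S$. The predictors may be strongly dependent, and most of them may be irrelevant. The estimator is told neither the cluster values nor the numbers of clusters. Theorem 3 completes the picture for uniform designs.

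**Limits of simpler methods.** Theorem 4 shows that a class of convex fusion penalties needs order $s^*$ observations on every design. It also gives a lower bound for clustering by low-degree polynomial scores.

**Technique.** Restricted eigenvalues of order $s^*$ vanish when $n<s^*$, so we work directly with the residual of each candidate pattern. Given the candidate cluster of every entry of the design, the fitted subspace is fixed, while the signal still has independent coordinates. We bound its distance to that subspace by combining Fourier analysis with the Brascamp–Lieb inequality, a method of Ball (1989) that Rudelson and Vershynin (2015) applied to small ball probabilities. The resulting Lemma A.2 yields the exact constants in both thresholds.

**Organisation.** Section 2 defines the estimator. Section 3 states the statistical results, and Section 4 treats simpler algorithms. All proofs are in the Appendix.

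## 2 Problem Formulation

### 2.1 Notation

Let $p=qL$, let $\beta=(\theta_{j,l})\in\mathbb R^p$, and let $X$ be the $n\times p$ matrix of dummy variables. A *pattern* $\mathcal G=(\mathcal G_1,\dots,\mathcal G_q)$ is a list of partitions of $[L]$. The pattern $\mathcal G(\beta)$ groups the levels of each predictor by their coefficients, and $\mathcal G^*=\mathcal G(\beta^*)$. Put
$$
K(\mathcal G)=\sum_j(|\mathcal G_j|-1),\qquad 
\mathcal E(\mathcal G)=\sum_j\mathcal E_j,\qquad 
\mathcal E_j=\sum_{A\in\mathcal G_j}\Big(|A|-\max_{B\in\mathcal G_j^*}|A\cap B|\Big).
$$
The quantity $\mathcal E$ is the impurity measure of Behdin et al. (2026). It counts the levels outside the majority of their cluster.

We measure error by $\|\beta\|_V^2=\sum_j\operatorname{Var}(\theta_{j,U})$, where $U$ is uniform on $[L]$. This is the variance of the regression function at a new uniform design point, and it does not depend on the choice of baselines. The symbols $\lesssim$ and $\asymp$ hide constants, and $a\ll b$ means $a/b\to0$.

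### 2.2 Estimator

We study the ClusterLearn estimator of Behdin et al. (2026), which is their criterion without the sparsity penalty:
$$
(\hat\alpha,\hat\beta)\in\operatorname*{argmin}_{\alpha,\beta}\ \frac1n\|y-\alpha\mathbf 1-X\beta\|_2^2+\lambda\sum_{j=1}^q\big|\{\theta_{j,l}:l\in[L]\}\big|.\tag{3}
$$
We write $\widehat{\mathcal G}=\mathcal G(\hat\beta)$. Our results concern global solutions of (3), and we make no claim about the time needed to compute them.

## 3 Statistical Properties

**Model Setup.** The data follow (1), with $\xi\sim\mathcal N(0,\sigma^2I_n)$ independent of the design. Fix $\rho\in(0,1]$ and $\kappa\in(0,1/2)$ with $1/\kappa$ not an integer, and let $m=\lfloor1/\kappa\rfloor$. All other parameters may vary along a sequence of problems.

**Assumption 1.** We have $K^*\le(m-1)q$ and $\beta^*\in\mathcal B$. The class $\mathcal B$ consists of the vectors $\beta$ such that $K(\mathcal G(\beta))=K^*$, every cluster has at least $\kappa L$ levels, and distinct coefficients of the same predictor differ by at least $\Delta$.

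The coefficients may be arbitrarily large. The sparsest representation of $\beta^*$ has $s^*\asymp K^*L$ nonzero entries.

**Assumption 2.** There is an arbitrary fixed or random array $(C^0_{ij})$ such that $C_{ij}=U_{ij}$ if $B_{ij}=1$, and $C_{ij}=C^0_{ij}$ otherwise. The variables $B_{ij}\sim\mathrm{Bernoulli}(\rho)$ and $U_{ij}\sim\mathrm{Unif}[L]$ are independent of each other and of $C^0$.

The case $\rho=1$ is the uniform design. The assumption also covers predictors that are independent given latent variables, with conditional level probabilities at least $\rho/L$.

**Assumption 3.** With $S=K^*\Delta^2/\sigma^2$, we have $L\to\infty$, $S\to\infty$, $\Delta\lesssim\sigma$, and $\log q\le L\,S^{o(1)}$.

### 3.1 Cluster Recovery Guarantees

Let $\Lambda$ be the piecewise linear function with $\Lambda(r)=\log(r+1)$ at the integers $r\ge0$, and define
$$
H=qL\,\Lambda(K^*/q)+K^*\log_+(q/K^*).
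$$
To first order, $H$ is the logarithm of the number of patterns with $K(\mathcal G)=K^*$. If every predictor has $K$ clusters, then $H=p\log K$. The two thresholds are
$$
n_1=K^*+\frac{2H}{\log S},\qquad n_2=\frac{L\log(K^*L)}{\gamma},\qquad\text{where }\gamma=1-e^{-\Delta^2/(8\sigma^2)}.
$$
Informally, each unknown real value uses up one observation, and every further observation supplies $\frac12\log S$ nats about the pattern. This gives $n_1$. The size $n_2$ is what is needed to classify the hardest single level.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that*
$$
L+\log q\ \ll\ n\lambda/\sigma^2\ \le\ L\,S^{o(1)}.\tag{4}
$$
*For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following hold uniformly over $\mathcal B$, for every global solution of (3).*

*(a) If $n\ge(1+\varepsilon)n_1$, then with probability tending to one, $K(\widehat{\mathcal G})\le(1+\varepsilon)K^*$ and $\mathcal E(\widehat{\mathcal G})\le K^*L\,S^{-\delta}$.*

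*(b) If $n\ge(1+\varepsilon)\max(n_1,n_2/\rho)$, then $\mathbb P(\widehat{\mathcal G}=\mathcal G^*)\to1$ and $\|\hat\beta-\beta^*\|_V^2=O_{\mathbb P}(\sigma^2K^*/n)$.*

The range (4) is nonempty by Assumption 3. One may take $n\lambda/\sigma^2$ to be $L+\log q$ times any factor that diverges slowly enough.

### 3.2 Matching Lower Bounds

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $n\le(1-\varepsilon)n_1$ for a fixed $\varepsilon\in(0,1)$. Then, with $\widetilde{\mathcal G}$ and $\tilde\beta$ ranging over all estimators,*
$$
\sup_{\widetilde{\mathcal G}}\inf_{\beta^*\in\mathcal B}\mathbb P(\widetilde{\mathcal G}=\mathcal G^*)\to0,\qquad
\inf_{\tilde\beta}\sup_{\beta^*\in\mathcal B}\frac{\mathbb E\|\tilde\beta-\beta^*\|_V^2}{\|\beta^*\|_V^2}\to1 .
$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold with $\rho=1$, and $n\le(1-\varepsilon)n_2$ for a fixed $\varepsilon\in(0,1)$. Then $\sup_{\widetilde{\mathcal G}}\inf_{\beta^*\in\mathcal B}\mathbb P(\widetilde{\mathcal G}=\mathcal G^*)\to0$.*

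Since $n_2/n_1\lesssim\log(K^*L)\log(S)/S$, we obtain the following result.

**Corollary 1.** *Under Assumptions 1–3, the minimax sample size for exact cluster recovery is*

*(a) $(1+o(1))\max(n_1,n_2)$ for the uniform design;*

*(b) $(1+o(1))\,n_1$ for every design in Assumption 2, provided that $S/\log S\gg\log(K^*L)$.*

*In both cases it is attained by (3) with $\lambda$ as in (4).*

In case (b) the transition is all-or-nothing. Just below $n_1$, no method can guarantee to explain a positive fraction of the signal variance. Just above it, (3) finds every cluster and has relative error $O_{\mathbb P}(1/S)$. Formula (2) is an instance of this case, because the prior used to prove Theorem 2 then gives every predictor exactly $K$ clusters.

### 3.3 Comparison with Existing Results

Theorems 3 and 4 of Behdin et al. (2026) give recovery when $\Delta^2\gtrsim\sigma^2L\log(p)/n$ and the design satisfies an eigenvalue condition of order $s^*$. They verify that condition for one predictor, and for uniform random designs with bounded $s^*$. Our bound $n\ge n_2$ is the sharp form of such a separation requirement: for small $\Delta/\sigma$ it reads $\Delta^2\ge(8+o(1))\sigma^2L\log(K^*L)/n$. Our bound $n\ge n_1$ replaces the eigenvalue condition and is necessary. The error rate in Theorem 1(b) is that of least squares on the true pattern, and it involves $K^*$ in place of $s^*\log p$.

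Their results cover fixed designs and small clusters, which ours do not. Our thresholds are also first-order limits, and we do not claim that they are accurate for moderate $S$.

## 4 Limits of Simpler Algorithms

Call a convex function $\Omega:\mathbb R^p\to\mathbb R$ *fusing* if it strictly decreases whenever two unequal coefficients of one predictor are both replaced by their average. The penalty of Bondell and Reich (2009) with equal weights is fusing. It remains so after adding unweighted Lasso, ridge or group Lasso terms.

A *score rule of degree $D\ge1$* assigns to each level a score $\psi_{j,l}(y)$. Each score is a polynomial of degree at most $D$ in $y$, with coefficients that depend arbitrarily on $X$. The rule clusters the levels of each predictor by cutting their scores at thresholds, which may be chosen in any way.

**Theorem 4.** *Suppose that Assumption 1 holds and $L$ is large. There is $c>0$, depending only on $\kappa$, such that the following hold for every fixed or random design and every noise level.*

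*(a) If $n\le cK^*L$, there is $\beta^*\in\mathcal B$ for which, with probability at least $1-e^{-cK^*L}$, no minimiser of $\|y-\alpha\mathbf 1-X\beta\|_2^2+\Omega(\beta)$ has pattern $\mathcal G^*$, for any fusing $\Omega$.*

*(b) If $n+K^*\le cK^*L/\log(eD)$, then for every score rule of degree $D$ there is $\beta^*\in\mathcal B$ at which it recovers $\mathcal G^*$ with probability at most $e^{-cK^*L}$.*

In the setting of Corollary 1(b) with $\log q\lesssim L$, exact fusion needs $n_1\asymp s^*/\log S$ observations. Fusing convex penalties need more by the unbounded factor $\log S$, however they are tuned. A score rule that works with $O(n_1)$ observations must have degree at least a fixed power of $S$. Theorem 4 concerns these two classes only. It does not cover adaptive weights or rule out all polynomial-time algorithms.

## References

Ball, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376.

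Behdin, K., Benbaki, R., Radchenko, P. and Mazumder, R. (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

Bondell, H. and Reich, B. (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics* 65.

El Alaoui, A., Ramdas, A., Krzakala, F., Zdeborová, L. and Jordan, M. (2019). Decoding from pooled data: sharp information-theoretic bounds. *SIAM J. Math. Data Sci.* 1.

Erdős, P. and Rényi, A. (1963). On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.* 8.

Gamarnik, D. and Zadik, I. (2017). High-dimensional regression with binary coefficients. Estimating squared error and a phase transition. arXiv:1701.04455.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. *J. Amer. Statist. Assoc.* 110.

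Li, T., Sangwan, N., Li, X. and Mazumdar, A. (2026). The noisy quantitative group testing problem. arXiv:2601.11797.

Reeves, G. and Gastpar, M. (2012). The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing. *IEEE Trans. Inform. Theory* 58.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*

Scarlett, J. and Cevher, V. (2017). Phase transitions in the pooled data problem. arXiv:1710.06766.

Stokell, B., Shah, R. and Tibshirani, R. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. *J. R. Stat. Soc. B* 83.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

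Wang, W., Wu, S., Zhu, Z., Zhou, L. and Song, P. (2024). Supervised homogeneity fusion: a combinatorial approach. *Ann. Statist.* 52.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Wu, Y. and Verdú, S. (2010). Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inform. Theory* 56.

# Appendix: Proofs and Technical Details

We take $\sigma=1$ and write $d=K^*$, $\mu=n\lambda$ and $n_0=2H/\log S$. The letter $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, constants may depend on $\kappa,\rho,\varepsilon$, the bound on $\Delta$, and the fixed auxiliary numbers $\delta,\eta$. We repeatedly use
$$
\gamma\asymp\Delta^2,\qquad S\asymp d\gamma\le d,\qquad H\asymp d\,(L+\log_+(q/d)),\qquad d=o(H).
$$
A predictor is *active* if it has more than one true cluster. There are at most $d$ active predictors, and each has at most $m$ true clusters.

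## A Preliminary Lemmas

Fix a pattern $\mathcal G$. Let $J=\{j:\mathcal G_j\ne\mathcal G_j^*\}$ and $k=\sum_{j\in J}(|\mathcal G_j|-1)$. Let $P$ project onto the span of $\mathbf 1$ and the cluster indicators of $\mathcal G$. Define $P_0$ in the same way, using only the predictors outside $J$. Then
$$
\operatorname{rank}(P-P_0)\le k,\qquad \operatorname{rank}P_0\le1+K(\mathcal G)-k.\tag{A.1}
$$
Put $f^*=\alpha^*\mathbf 1+X\beta^*$, $\Pi=I-P$, $W=\|\Pi f^*\|^2$ and $\mathrm{RSS}(\mathcal G)=\|\Pi y\|^2$. We say that $\mathcal G$ *wins* if
$$
\mathrm{RSS}(\mathcal G)+\mu K(\mathcal G)\le\mathrm{RSS}(\mathcal G^*)+\mu d.
$$
The pattern of every global solution of (3) wins.

**Lemma A.1.** *For $0<\tau\le1$,*
$$
\mathbb P(\mathcal G\text{ wins}\mid X)\le2^{k/2}\exp\{-\tau W/8-\tau\mu(K(\mathcal G)-d)/4\}.
$$

*Proof.* The range of $P_0$ lies in the model space of $\mathcal G^*$, so
$$
\mathrm{RSS}(\mathcal G)-\mathrm{RSS}(\mathcal G^*)\ge W+2\xi^\top\Pi f^*-\|(P-P_0)\xi\|^2.
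$$
Given $X$, the last two terms are independent. The first is $\mathcal N(0,4W)$, and the squared norm is chi-square with at most $k$ degrees of freedom. Apply the exponential Markov inequality with parameter $t=\tau/4$, using $t-2t^2\ge\tau/8$ and $(1-2t)^{-1}\le2$. ∎

For $A\in\mathcal G_j$, let $\mathrm{Gini}(A)$ be the probability that two independent uniform elements of $A$ lie in different true clusters. For $0<\eta\le1/2$, define
$$
u_j=\frac1L\sum_{A\in\mathcal G_j}|A|\min\{\mathrm{Gini}(A)/2,\ \eta\},\qquad u=\sum_{j\in J}u_j.
$$
If a fraction $t$ of $A$ lies outside its majority, then $\mathrm{Gini}(A)\ge\max\{t,2t(1-t)\}$. Hence
$$
u_j\ge\eta\,\mathcal E_j/L,\qquad\text{and}\qquad u_j\ge(1-\eta)\,\mathcal E_j/L\ \text{ if }t\le\eta\text{ for all }A\in\mathcal G_j.\tag{A.2}
$$

**Lemma A.2.** *Let $0<\tau\le1$, $0\le N\le n-K(\mathcal G)-1$ and $z=\rho u(1-e^{-\tau\Delta^2/8})$. There is $c_0$, depending only on the bound on $\Delta$, such that*
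$$
\mathbb E\,e^{-\tau W/8}\le(4/3)^k\exp\{-N(1-c_0\eta)\min(z,\eta)\},\tag{A.3}
$$
$$
\mathbb E\,e^{-\tau W/8}\le e^{O(n)}z^{-N/2}\qquad\text{if }z\ge1.\tag{A.4}
$$

*Proof.* Multiplying $f^*$ and $\Delta$ by $\sqrt\tau$, we may take $\tau=1$, so that $z=\rho u\gamma$.

**Step 1: conditioning.** For $j\in J$, let $A_{ij}\in\mathcal G_j$ be the cluster containing $U_{ij}$. Let $\mathcal A$ be generated by $C^0$, all the $B_{ij}$, the $U_{ij}$ with $j\notin J$, and the $A_{ij}$. Given $\mathcal A$, the matrices $P$ and $P_0$ are fixed and the coordinates $f_i^*$ are independent. Let $\phi_i$ be their conditional characteristic functions.

Applying $|w|\le\exp\{-(1-|w|^2)/2\}$ to the factor contributed by each predictor gives
$$
|\phi_i(t)|\le\exp\Big\{-\int(1-\cos ta)\,\nu_i(da)\Big\}.
$$
Here $\nu_i$ is the sum over $j\in J$ of $B_{ij}/2$ times the law of $\theta^*_{j,U}-\theta^*_{j,U'}$, restricted to nonzero values, with $U,U'$ independent and uniform on $A_{ij}$. Thus $\nu_i$ is supported on $\{|a|\ge\Delta\}$, and its mass is at least
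$$
x_i=\sum_{j\in J}B_{ij}\min\{\mathrm{Gini}(A_{ij})/2,\ \eta\}.
$$
The $x_i$ are i.i.d. with mean $\rho u$, and they are independent of $P_0$.

**Step 2: Brascamp–Lieb.** We use the following Gaussian form of the geometric Brascamp–Lieb inequality (Ball, 1989). Suppose that unit vectors $v_i$ and weights $h_i>0$ satisfy $\sum h_iv_iv_i^\top=I$ on a Euclidean space, and that $\mathbf g$ is standard normal on that space. Then, for nonnegative functions $\varphi_i$,
$$
\mathbb E\prod_i\varphi_i(\langle v_i,\mathbf g\rangle)^{h_i}\le\prod_i(\mathbb E\varphi_i(g))^{h_i},\qquad g\sim\mathcal N(0,1).
$$
Apply this on the range of $\Pi$, with $h_i=\Pi_{ii}$ and $v_i=\Pi e_i/\sqrt{h_i}$, omitting indices with $h_i=0$. Since $e^{-W/8}=\mathbb E_{\mathbf g}\,e^{\mathrm i\langle\mathbf g,f^*\rangle/2}$, we obtain
$$
\mathbb E[e^{-W/8}\mid\mathcal A]\le\mathbb E_{\mathbf g}\prod_i\big|\phi_i(\sqrt{h_i}\langle v_i,\mathbf g\rangle/2)\big|\le\prod_iF_i^{h_i},\qquad F_i=\mathbb E_g\big|\phi_i(\sqrt{h_i}\,g/2)\big|^{1/h_i}.
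$$

**Step 3: bounds that do not depend on $h_i$.** Write $h=h_i\le1$, and take any $0<x\le x_i$. Let $Y$ be the difference of two independent Poisson variables with mean $x/(2h)$. Jensen's inequality for the normalised measure $\nu_i$, followed by the formula for the characteristic function of $Y$, gives
$$
F_i\le\sup_{|a|\ge\Delta}\mathbb E\exp\Big\{-\frac xh\big(1-\cos(\sqrt h\,ag/2)\big)\Big\}=\sup_{|a|\ge\Delta}\mathbb E\,e^{-ha^2Y^2/8}.
$$
The supremum is therefore attained at $a=\Delta$.

For $T=(x/h)(1-\cos(\sqrt h\Delta g/2))$ we have $0\le T\le x\Delta^2g^2/8$. By concavity, $\mathbb ET=(x/h)(1-e^{-h\Delta^2/8})\ge x\gamma$. We use these facts in $e^{-T}\le1-T+T^2/2$.

On the other hand, every atom of $Y$ has mass $O(\sqrt{h/x})$, and $\sum_{r\in\mathbb Z}e^{-h\Delta^2r^2/8}\lesssim(h\gamma)^{-1/2}$. Together, these estimates give a constant $c_1\ge1$ with
$$
F_i\le\min\big\{1,\ \ 1-x\gamma+c_1(x\gamma)^2,\ \ c_1/\sqrt{x\gamma}\big\}\qquad(0\le x\le x_i).\tag{A.5}
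$$

**Step 4: averaging.** Suppose that $F_i\le R_i=R(x_i)$ for a fixed function $R$ with values in $[r_0,1]$, where $r_0>0$. We have $h_i=(1-(P_0)_{ii})-(P-P_0)_{ii}$, so (A.1) gives
$$
\prod_iR_i^{h_i}\le r_0^{-k}\prod_iR_i^{1-(P_0)_{ii}}.
$$
The $R_i$ are i.i.d. and independent of $P_0$. By Jensen's inequality and (A.1),
$$
\mathbb E\,e^{-W/8}\le r_0^{-k}(\mathbb ER_1)^{N+k}.\tag{A.6}
$$

For (A.3), put $z_i=\gamma x_i\min(1,\eta/z)$ and $R_i=\min(1,1-z_i+c_1z_i^2)\ge3/4$. The variable $z_i$ is a sum of independent terms in $[0,\eta]$, with mean $\bar z=\min(z,\eta)$. Hence $\mathbb Ez_i^2\le2\eta\bar z$ and $\mathbb ER_i\le1-(1-2c_1\eta)\bar z$. This proves (A.3) with $c_0=2c_1$.

For (A.4), put $R_i=\min\{1,c_1/\sqrt{\min(\gamma x_i,z)}\}\ge z^{-1/2}$. Chebyshev's inequality gives $\mathbb P(\gamma x_i<z/2)\le2/z$, so $\mathbb ER_i\lesssim z^{-1/2}$. Now use (A.6) and $N+k\le n$. ∎

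Let $Z_j$ be the $n\times(|\mathcal G_j^*|-1)$ matrix of indicators of all but one of the true clusters of predictor $j$. Let $Z=(Z_1,\dots,Z_q)$.

**Lemma A.3.** *Let $j$ be active and $\mathcal T\subseteq[q]\setminus\{j\}$. Let $\Pi_{\mathcal T}$ project onto the orthogonal complement of $\mathbf 1$ and the columns of $Z_t$, $t\in\mathcal T$. Put $r=n-1-\sum_{t\in\mathcal T}(|\mathcal G_t^*|-1)$. If $r\ge1$, then $Z_j^\top\Pi_{\mathcal T}Z_j\succeq crI$ except with probability $n^{O(1)}e^{-cr}$.*

*Proof.* Condition on $C^0$ and the other predictors, and fix a unit vector $v$. The entries of $Z_jv$ are independent and lie in $[-1,1]$. Each equals zero with probability at least $\rho\kappa$, and has modulus at least $m^{-1/2}$ with probability at least $\rho\kappa$. Their variances are thus bounded below, and $\mathbb E\|\Pi_{\mathcal T}Z_jv\|^2\ge c\operatorname{tr}\Pi_{\mathcal T}\ge cr$.

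A convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $t$ with probability at most $4e^{-t^2/16}$ (Talagrand, 1995). So $\|\Pi_{\mathcal T}Z_jv\|\ge c\sqrt r$ except with probability $O(e^{-cr})$. Since $\|Z_j\|\le\sqrt n$, it suffices to take a union bound over a $c/(2\sqrt n)$-net of the unit sphere. The dimension is below $m$, so the net has $n^{O(1)}$ points. ∎

## B Proof of Theorem 1

Fix $0<\delta<\varepsilon/4$ with $(1-2\delta)(1+\varepsilon)>1+\delta$. Fix $\eta\in(0,1/2]$ with $(1-\eta)(1-c_0\eta)(1+\varepsilon/2)\ge1+\varepsilon/4$. Let $N=n-(1+\delta)d-1$. As $n\ge(1+\varepsilon)(d+n_0)$, we eventually have
$$
N\gtrsim n,\qquad N\ge(1+\varepsilon)n_0\ge dL\,S^{-o(1)},\qquad N\gamma\ge L\,S^{1-o(1)}\gg\mu.\tag{B.1}
$$

**Step 1: patterns with too many clusters.** A pattern with $K(\mathcal G)=K$ results from $K$ binary splits, so there are at most $(q2^L)^K$ such patterns. If $K>(1+\delta)d$, then $K-d\ge\delta K/2$. By Lemma A.1 and (4), some such pattern wins with probability at most
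$$
\sum_{K>(1+\delta)d}\big(\sqrt2\,q\,2^Le^{-\delta\mu/8}\big)^K\to0.
$$
From now on, $K(\mathcal G)\le d'=\lfloor(1+\delta)d\rfloor$.

**Step 2: impure patterns.** The numbers $|\mathcal G_j|$ can be chosen in at most $\binom{q+d'}{d'}\le\exp\{d'\log_+(q/d)+O(d)\}$ ways. By concavity of $\Lambda$, each choice admits at most
$$
\prod_j|\mathcal G_j|^L\le e^{qL\Lambda(d'/q)}\le e^{(1+\delta)qL\Lambda(d/q)}
$$
patterns. So at most $e^{(1+\delta+o(1))H}$ patterns remain.

Suppose that $\mathcal E(\mathcal G)>dLS^{-\delta}$, and take $\tau=S^{-\delta}$. Then $z\gtrsim S^{1-2\delta}$ by (A.2), and $\tau\mu d=o(H)$ by (4). Lemma A.1, (A.4) and (B.1) give
$$
\mathbb P(\mathcal G\text{ wins})\le\exp\{o(H)+O(n)-\tfrac12N(1-2\delta)\log S\}\le e^{-(1-2\delta-o(1))(1+\varepsilon)H}.
$$
By the choice of $\delta$, the union bound tends to zero. This proves (a).

**Step 3: the other incorrect patterns.** Assume also that $n\ge(1+\varepsilon)n_2/\rho$. We first check that
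$$
N\ge(1+\varepsilon/2)\,n_2/\rho.\tag{B.2}
$$
This follows from (B.1) if $n_2\le\rho n_0$. Otherwise $S/\log S\lesssim\log(dL)\le LS^{o(1)}$, so $\log S=o(L)$. Then $d\lesssim n_0\log(S)/L=o(n_2)$, and (B.2) follows from the definition of $N$.

Let $\mathcal G\ne\mathcal G^*$ satisfy $\mathcal E(\mathcal G)\le dLS^{-\delta}$. We sort the predictors in $J$ into three types and give each a weight $b_j$.

- *Split:* $|\mathcal G_j|=|\mathcal G_j^*|+a$ with $a\ge1$. Put $b_j=2^{m+a}e^{-\mu a/4}$.
- *Near:* $|\mathcal G_j|=|\mathcal G_j^*|$ and $1\le\mathcal E_j\le\eta\kappa L/2$. Put $b_j=2^m$.
- *Far:* all other cases. Put $b_j=e^{m\mu}$.

Designate a majority true cluster in each $A\in\mathcal G_j$. If $\mathcal E_j<\kappa L$, then every true cluster is designated at least once. This has two consequences. First, a far predictor has $\mathcal E_j>\eta\kappa L/2$, and so $u_j\ge c$. Second, a near partition is obtained from $\mathcal G_j^*$ by moving $\mathcal E_j$ levels between clusters. Its clusters have at least $\kappa L/2$ levels, so $u_j\ge(1-\eta)\mathcal E_j/L$ by (A.2). Only active predictors can be near or far.

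Lemma A.1 and (A.3), with $\tau=1$, give
$$
\mathbb P(\mathcal G\text{ wins})\le\exp\{-N(1-c_0\eta)\min(\rho\gamma u,\eta)\}\prod_{j\in J}b_j.\tag{B.3}
$$
By (4), the total weight of all split partitions of all predictors is at most
$$
w=q\sum_{a\ge1}(m+1)^{aL}\,2^{m+a}e^{-\mu a/4}\to0.
$$

*Case $\rho\gamma u\ge\eta$.* There are $O(dS^{-\delta})$ far predictors, and the near predictors involve at most $dLS^{-\delta}$ moves in total. The number of choices for the near and far partitions is therefore at most $\exp(dLS^{-\delta+o(1)})$. The product of their weights obeys the same bound, which is $e^{o(N)}$ by (B.1). Summing (B.3) over this case gives at most $e^{w+o(N)-cN}\to0$.

*Case $\rho\gamma u<\eta$.* Now (B.3) factorises over the predictors. By (B.2) and the choice of $\eta$, a near predictor contributes at most $2^m(dL)^{-(1+\varepsilon/4)\mathcal E_j}$. A far predictor contributes at most $e^{m\mu-cN\gamma}$. Since $J\neq\emptyset$, the sum over this case is at most
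$$
\exp\Big\{w+d\,2^m\sum_{t\ge1}\big[mL(dL)^{-1-\varepsilon/4}\big]^t+d\,m^Le^{m\mu-cN\gamma}\Big\}-1.
$$
This tends to zero, because $N\gamma\gg\mu\gg L+\log d$. Hence $\mathbb P(\widehat{\mathcal G}=\mathcal G^*)\to1$.

**Step 4: estimation error.** On this event the solution is the least squares fit on $(\mathbf 1,Z)$. Let $\hat a$ be the coefficient vector of $Z$ in that fit, and let $a^*$ be its true value. Then $\|\hat\beta-\beta^*\|_V^2\le\|\hat a-a^*\|^2$. Given $X$, the $j$th diagonal block of the covariance of $\hat a$ is $(Z_j^\top\Pi_{[q]\setminus\{j\}}Z_j)^{-1}$. By Lemma A.3 and $n-d-1\gtrsim n$, with probability tending to one these inverses exist and their traces sum to $O(d/n)$. Markov's inequality completes the proof. ∎

## C Proof of Theorem 2

Additional observations can only help, so we take $n=d+\lfloor(1-\varepsilon)n_0\rfloor$. Then
$$
n=o(H),\qquad S^{(n-d)/2}\le e^{(1-\varepsilon)H},\qquad n-d\gtrsim n/\log n.\tag{C.1}
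$$

**Step 1: the prior.** Write $d=rq+r'$ with integers $r\ge0$ and $0\le r'<q$. Give $K_j=r+2$ labels to a uniformly random set of $r'$ predictors, and $K_j=r+1$ labels to the rest.

Independently for each $j$, draw $\zeta_j:[L]\to[K_j]$ uniformly among the maps that use every label at least $\kappa L$ times. Since $K_j\le m<1/\kappa$, at least half of all maps qualify for large $L$. The prior mass of a labelling $\zeta=(\zeta_j)$ therefore satisfies $\pi(\zeta)\le2^de^{-H}$.

Set $\alpha^*=0$ and $\theta^*_{j,l}=a_{j,\zeta_j(l)}$. Here $a_{j,1}=0$, and for $t\ge2$ the $a_{j,t}$ are independent and uniform on $[(2t-2)\Delta,(2t-1)\Delta]$. Then $\beta^*\in\mathcal B$ and $\|\beta^*\|_V^2\asymp S$. Moreover $y=Z_\zeta a+\xi$, where $Z_\zeta$ holds the indicators of the labels $t\ge2$ and $a$ is uniform on a cube of side $\Delta$ in $\mathbb R^d$.

**Step 2: a bound on the posterior.** Let $\mathsf p(y)$ be the marginal density of $y$ given $X$. Given the $K_j$, the predictors have independent coefficients that are $O(\Delta)$ and exchangeable across levels. Hence there is a constant $\bar y$ with $\mathbb E[\|y-\bar y\mathbf 1\|^2\mid X]\lesssim nS$.

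Let $\omega=\min(L,\log S)$. With probability tending to one, $y$ lies in the ball of radius $\sqrt{\omega nS}$ about $\bar y\mathbf 1$, whose volume is at most $v_n=(2\pi e\omega S)^{n/2}$. The part of this ball where $\mathsf p\le e^{-d}/v_n$ has probability at most $e^{-d}$. As $n\log\omega=o(H)$, with probability tending to one
$$
\mathsf p(y)\ge e^{-o(H)}S^{-n/2}.\tag{C.2}
$$

The density of $a$ is at most $e^{O(d)}$ times the $\mathcal N(a_0,\Delta^2I)$ density, where $a_0$ is the centre of the cube. Gaussian integration gives, for every labelling $\zeta'$,
$$
\mathsf p(y\mid\zeta')\le e^{O(d)}\det(I+\Delta^2Z_{\zeta'}^\top Z_{\zeta'})^{-1/2}\,e^{-\mathrm{RSS}(\zeta')/2},\tag{C.3}
$$
where $\mathrm{RSS}(\zeta')$ refers to the pattern of $\zeta'$.

Apply Lemma A.3 with $\mathcal T=[j-1]$ to every active $j$. By (C.1) and the Schur complement formula, with probability tending to one
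$$
\det(\Delta^2Z_\zeta^\top Z_\zeta)\ge(c\Delta^2)^d\,d!\ge(cS)^d.\tag{C.4}
$$

Let $\beta'$ be a draw from the posterior, with labelling $\zeta'$. The pair $(\zeta',X)$ has the law of $(\zeta,X)$, so (C.4) also holds for $\zeta'$. Combining (C.2)–(C.4), for any set $\mathcal S(\zeta)$ of labellings,
$$
\mathbb P(\zeta'\in\mathcal S(\zeta))\le o(1)+e^{o(H)}S^{(n-d)/2}\ \mathbb E\sum_{\chi\in\mathcal S(\zeta)}\pi(\chi)\,e^{-\mathrm{RSS}(\chi)/2}.\tag{C.5}
$$

**Step 3: labellings close to the truth.** Fix a small $\delta>0$. Call $\chi$ *close* if its pattern has impurity at most $\delta dL$ relative to $\zeta$.

For such a $\chi$, at most $\delta d/\kappa$ predictors have $\mathcal E_j\ge\kappa L$. These include all predictors with fewer labels than in $\zeta$, and equally many predictors have more labels than in $\zeta$. Every other $\chi_j$ is obtained from $\zeta_j$ by $\mathcal E_j$ moves and a permutation of the labels. So the number of close labellings is at most
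$$
\binom{q}{\le2\delta d/\kappa}m^{2\delta dL/\kappa}\binom{dL}{\le\delta dL}m^{\delta dL}(m!)^d\le\exp\{c_2\,\delta\log(1/\delta)H+o(H)\},
$$
where $c_2$ does not depend on $\delta$. By (C.1) and (C.5), for small $\delta$,
$$
\mathbb P(\zeta'\text{ is close})\le o(1)+\exp\{(c_2\,\delta\log(1/\delta)-\varepsilon+o(1))H\}\to0.
$$
In particular $\mathbb P(\mathcal G(\beta')=\mathcal G^*)\to0$. Under the prior, any estimator succeeds with probability at most
$$
\mathbb E\max_{\mathcal G}\mathbb P(\mathcal G^*=\mathcal G\mid X,y)\le\mathbb P(\mathcal G(\beta')=\mathcal G^*)^{1/2}.
$$
This proves the first claim.

**Step 4: the remaining labellings.** Suppose that $\chi$ is not close. Integrating over the noise gives $\mathbb E[e^{-\mathrm{RSS}(\chi)/2}\mid X,\beta^*]\le e^{-W/4}$. Then (A.2) and (A.4), with $\eta=1/2$ and $N=n-d-1$, give
$$
\mathbb E[e^{-\mathrm{RSS}(\chi)/2}\mid\beta^*]\le e^{o(H)}S^{-(n-d)/2}.
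$$
Together with Step 3 and (C.5), this shows that
$$
\mathbb P(\zeta'\in\mathcal S(\zeta))\le o(1)+e^{o(H)}\max_\zeta\pi(\mathcal S(\zeta)).\tag{C.6}
$$

Call predictor $j$ *aligned* if $|\operatorname{Cov}(1\{\zeta_j(U)=t\},1\{\chi_j(U)=t'\})|>\delta$ for some labels $t,t'$, where $U$ is uniform on $[L]$. An aligned predictor is active in both labellings. For $\chi\sim\pi$, given its numbers of labels, Hoeffding's inequality shows that the predictors are aligned independently, each with probability at most $4m^2e^{-2\delta^2L}$. Also, any $t$ given predictors are all active in $\chi$ with probability at most $\min(1,d/q)^t$.

Let $\mathcal S(\zeta)$ be the set of labellings with at least $\delta d$ aligned predictors. Then
$$
\pi(\mathcal S(\zeta))\le2^d\big[\min(1,d/q)\,4m^2e^{-2\delta^2L}\big]^{\delta d}\le e^{-cH}.
$$
By (C.6), $\zeta'\notin\mathcal S(\zeta)$ with probability tending to one. On that event $|\langle\beta^*,\beta'\rangle_V|\lesssim\delta S$, with a constant independent of $\delta$. The inner product is always $O(S)$, and $\delta$ is arbitrarily small, so $\mathbb E\langle\beta^*,\beta'\rangle_V=o(S)$.

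The Bayes risk is therefore
$$
\mathbb E\|\beta^*\|_V^2-\mathbb E\langle\beta^*,\beta'\rangle_V=(1-o(1))\,\mathbb E\|\beta^*\|_V^2.
$$
Thus every estimator has relative risk at least $1-o(1)$ at some $\beta^*\in\mathcal B$. The zero estimator has relative risk one. ∎

## D Other Proofs

### D.1 Proof of Theorem 3

Take $n=\lfloor(1-\varepsilon)n_2\rfloor$ and $\bar n=n/L$. Fix numbers $K_j\le m$ with $\sum_j(K_j-1)=d$. In each active predictor, reserve $\lceil\kappa L\rceil$ levels for each of the values $0,\Delta,\dots,(K_j-1)\Delta$. Give each remaining *free* level the value $0$ or $\Delta$ by a fair coin.

There are $M\asymp dL$ free levels, and $\bar n\gamma=(1-\varepsilon+o(1))\log M$. Different coin outcomes give different patterns, so maximum likelihood is the Bayes rule. Let $X_l$ be the column of a free level $l$, and let $n(l)\ge1$ be its count. The Bayes rule fails if flipping one coin increases the likelihood, that is, if
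$$
g_l>\Delta\sqrt{n(l)}/2,\qquad\text{where }g_l=\pm X_l^\top\xi/\sqrt{n(l)}\tag{D.1}
$$
and the sign is determined by the coin.

Passing to subsequences, we may assume that $\Delta$ converges. There is $t=(1+o(1))(1-\gamma)\bar n$ such that
$$
\mathbb P(n(l)\le t)\ge\exp\{-\bar n\gamma+t\Delta^2/8-o(\log M)\},\qquad\mathbb P(n(l)<t/2)=o\big(\mathbb P(n(l)\le t)\big).
$$
Indeed, if $\Delta\to0$, take $t=\bar n+\bar n^{2/3}$ and use Chebyshev's inequality. Otherwise take $t=(1-\gamma)\bar n$. In that case use $\log(1-\gamma)=-\Delta^2/8$ and the binomial estimate $\log\mathbb P(n(l)\le x\bar n)=-\bar n(1-x+x\log x+o(1))$, which holds locally uniformly in $x\in(0,1)$.

The events $\{n(l)\le t\}$ are independent across predictors and negatively correlated within a predictor. Let $\mathcal T$ be the set of free levels with $t/2\le n(l)\le t$. By the inequalities of Chebyshev and Markov, with probability tending to one
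$$
\log|\mathcal T|\ge t\Delta^2/8+(\varepsilon-o(1))\log M.\tag{D.2}
$$

Two levels of the same predictor share no observations. Two levels of different predictors share a $\mathrm{Bin}(n,L^{-2})$ number of them. For $r=(\log L)^{-1/2}$, this number exceeds $r\bar n$ with probability at most $(e/(rL))^{r\bar n}=o(M^{-2})$.

So, with probability tending to one over the design, the standard normal variables $(g_l)_{l\in\mathcal T}$ have correlations that are uniformly $o(1)$. Slepian's comparison with equicorrelated normal variables gives $\max_{l\in\mathcal T}g_l\ge(1-o_{\mathbb P}(1))\sqrt{2\log|\mathcal T|}$. By (D.2) and $t\Delta^2\lesssim\log M$, this exceeds $\Delta\sqrt t/2$. Hence (D.1) holds for some $l$ with probability tending to one. ∎

### D.2 Proof of Theorem 4

Fix numbers $K_j\le m$ with $\sum_j(K_j-1)=d$. Let $\mathcal F$ be the set of patterns with these numbers of clusters, all of size at least $\kappa L$. For large $L$,
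$$
|\mathcal F|\ge\prod_{j:K_j\ge2}\frac{K_j^L}{2\,m!}\ge e^{c_3dL},
$$
where $c_3>0$ depends only on $\kappa$. Choose one vector in $\mathcal B$ for each pattern in $\mathcal F$. By averaging over these vectors, it suffices to show that, for each fixed $X$, at most $e^{c_3dL/2}$ patterns in $\mathcal F$ can ever be returned.

**(b)** A pattern in $\mathcal F$ returned by a score rule is determined by the signs of the $dL$ polynomials $\psi_{j,l}(y)-t_{j,r}$, where $l\in[L]$ and $1\le r<K_j$. Their variables are $y$ and the thresholds, which number $v=n+d$ in all.

By Warren (1968), in the form given by Goldberg and Jerrum (1995), $M\ge v$ polynomials of degree at most $D$ in $v$ real variables have at most $(8eDM/v)^v$ sign vectors. If $v\le c\,dL/\log(eD)$, the logarithm of this bound is at most $c\,dL\,(2+\log(8/c))$. This is below $c_3dL/2$ for small $c$.

**(a)** Let $\beta$ be a minimiser with residual vector $\mathbf r$, so that $\psi=2X^\top\mathbf r$ is a subgradient of $\Omega$ at $\beta$. Suppose that $\theta_{j,l}>\theta_{j,l'}$, and let $\bar\beta$ be obtained by averaging these two coefficients. Then
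$$
0<\Omega(\beta)-\Omega(\bar\beta)\le\langle\psi,\beta-\bar\beta\rangle=\tfrac12(\psi_{j,l}-\psi_{j,l'})(\theta_{j,l}-\theta_{j,l'}),
$$
so $\psi_{j,l}>\psi_{j,l'}$. Whatever the penalty, the pattern of $\beta$ is therefore obtained by cutting scores that are fixed linear functions of $\mathbf r\in\mathbb R^n$. The count in (b) applies with $D=1$. Its condition on $n+d$ holds for large $L$ after halving $c$. ∎
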